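# The Minty–Rockafellar Criterion on Countable Dense Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohebi, Martínez-Legaz and Rocco proved the identity $G(A)+G(-d)=X\times L$ for maximal abstract monotone operators on groups under an additivity constraint qualification. Here $d$ is the duality mapping of a self-conjugate function $\gamma$. In this paper, we determine how far the qualification can be weakened when $X$ and $L$ are countable dense subgroups of $\mathbb R^n$ and $\gamma$ may be chosen. A suitable $\gamma$ exists if and only if the closure of $G(A)$ is maximal monotone, and one $\gamma$ serves any given countable family of such operators. The same holds for countable dense subgroups of a Banach space and its dual, if the closure is required to be of type (D) and $\gamma$ to be a sum of two conjugate functions of quadratic growth. We also construct a real analytic, strongly convex function $H$ such that $A+\nabla H$ is a bijection of $\mathbb Q^n$ for every monotone polynomial map $A$ with rational coefficients. Finally, we give an operator on $\mathbb Q$ which satisfies the identity for some $\gamma$, but for no semialgebraic one, and for which the earlier sufficient conditions fail for every $\gamma$.

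**Key words:** Abstract monotonicity, Abstract convexity, Constraint qualification, Duality mapping, Operator of type (D), Surjectivity.

**Mathematics Subject Classification:** 47H05, 52A01, 26B25, 12E25.

## 1 Introduction

By the theorems of Minty [11] and Rockafellar [16], maximality of a monotone operator on a reflexive space is equivalent to the solvability of certain inclusions involving the duality mapping. Martínez-Legaz [10] replaced this mapping by maximal monotone operators with finite Fitzpatrick function. In nonreflexive spaces, for operators of type (D), one obtains approximate solutions or solutions in the bidual (see [5, 9, 15]).

Building on [3, 6], Mohebi, Martínez-Legaz and Rocco [12] carried the criterion over to a group $X$ coupled with a group $L$ of additive functions. The squared norm is replaced by a self-conjugate function $\gamma$, subject to two assumptions called (C) and (D). Solvability is deduced from an additivity condition on support sets. The main nonclassical examples in [12] are built on $\mathbb Q$ and $\mathbb Q^n$, with quadratic $\gamma$. For these choices the criterion fails even for simple operators: the equation $x^3+x=1$ has no rational solution. Other duality theorems on groups use all additive functions as dual variables [2], or concern integer lattices [13], and so do not remove this obstruction.

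It is therefore natural to ask which operators can be reached by choosing $\gamma$ well. We answer this question for countable dense subgroups of $\mathbb R^n$ and, for a natural class of functions $\gamma$, of Banach spaces with separable dual. The additivity condition can be replaced by a density condition on the graph, and by nothing weaker. The function $\gamma$ depends on the countable family of operators considered, and we show that on $\mathbb Q$ this dependence cannot be avoided.

We meet countably many arithmetic requirements by successive perturbations. This method goes back to Stäckel [18] and Franklin [4]. Interpolation of convex data between paraboloids is also a known device (see [1]). Here the requirements concern the solutions of monotone inclusions rather than values at prescribed points, and in the nonreflexive case the unperturbed inclusions may have no solution.

The paper is organized as follows. Section 2 contains definitions and a reformulation of Assumption (C). In section 3, we construct $\gamma$. In section 4, we prove that the density condition is necessary and discuss the remaining hypotheses. Section 5 treats $\mathbb Q^n$, where we obtain an analytic example, exclude semialgebraic ones, and show that the improvement over [12] is strict.

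## 2 Preliminaries

Let $X$ be an abelian group and $L$ a group of additive functions $X\to\mathbb R$ which separates the points of $X$. Write $\langle x,l\rangle:=l(x)$ and $K:=X\times L$. For $z=(x,l)$ and $w=(y,m)$, put
$$q(z):=\langle x,l\rangle,\qquad [z,w]:=\langle x,m\rangle+\langle y,l\rangle .$$
Then $q(z-w)=q(z)+q(w)-[z,w]$. An operator $A:X\to2^L$ is *$L$-monotone* if $q(z-w)\ge0$ for all $z,w$ in its graph $G(A)$, and *maximal* if it has no proper $L$-monotone extension. Its Fitzpatrick function is
$$\varphi_A(z):=\sup_{p\in G(A)}\{[z,p]-q(p)\}.$$

The conjugate of a function $f$ on $K$ is $f^\#(z):=\sup_{w\in K}\{[z,w]-f(w)\}$, and $f$ is *abstract convex* if $f^{\#\#}=f$. The abstract affine functions are $[\cdot,w]-\beta$, with $w\in K$ and $\beta\in\mathbb R$. The support mapping is *additive in $f$ and $g$* if every abstract affine minorant of $f+g$ is the sum of such a minorant of $f$ and one of $g$.

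We recall the assumptions of [12], omitting the redundant items.

**Assumption (D):** The function $\gamma:K\to[0,+\infty)$ satisfies $\gamma^\#=\gamma$ and $\gamma(-x,l)=\gamma(x,l)$, and vanishes exactly at $0$.

It follows that $\gamma(x,-l)=\gamma(x,l)$ and $\gamma\ge|q|$. The *duality mapping* $d$ is given by $G(d):=\{\gamma=q\}$. It is odd and $L$-monotone, $\varphi_d\le\gamma$, and $G(-d)=\{\gamma=-q\}$. We call $\gamma$ *split* if $\gamma(x,l)=h(x)+h^*(l)$, where $h:X\to\mathbb R$ and $h^*:L\to\mathbb R$ are conjugate to each other and $h(0)=0$.

**Assumption (C):** For every $e\in K$, the infimal convolution of $\gamma$ with $k_e(z):=\gamma(e-z)+q(e-z)-q(z)$ is exact and abstract convex.

We study the identity
$$G(A)+G(-d)=K. \tag{M}$$
Since $d$ is odd, it means that for every $(a,c)\in K$ there is $(x,l)\in G(d)$ with $(a+x,c-l)\in G(A)$. In particular, it implies that $A+d$ is onto $L$.

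**Lemma 2.1.** [12, Theorem 4.3 and Corollary 5.1]. *Suppose that (D) holds. An $L$-monotone operator satisfying (M) is maximal. A maximal $L$-monotone operator $A$ satisfies (M) under either of the following conditions, where $A'$ runs over the operators whose graphs are translations of $G(A)$:*

*(Q1) The support mapping is additive in every $\varphi_{A'}$ and $\gamma$.*

*(Q2) Assumption (C) holds, and the support mapping is additive in every $\varphi_{A'}$ and $(x,l)\mapsto\varphi_d(-x,l)$.*

**Lemma 2.2.** *Suppose that (D) holds. Then (C) holds if and only if for all $b,e\in K$ there are $w,w',v,v'\in K$ with*
$$w-w'=b,\quad v+v'=e,\quad \gamma(w)+\gamma(v)=[w,v],\quad\gamma(w')+\gamma(v')=[w',v']. \tag{2.1}$$
*If $\gamma$ is split, this is equivalent to the following property:*
$$\text{for every }(a,c)\in K\text{ there is }(x,l)\in G(d)\text{ with }(x-a,c-l)\in G(d). \tag{2.2}$$

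*Proof:* The convolution in (C), evaluated at $b+e$, equals $F_e(b)-q(e)$, where
$$F_e(b):=\inf_{w\in K}\{\gamma(w)+\gamma(w-b)-[e,w]\}.$$
Direct computation gives $F_e^\#(v')=\gamma(e+v')+\gamma(v')$, and hence
$$F_e^{\#\#}(b)=\sup_{v'\in K}\{-[b,v']-\gamma(e-v')-\gamma(v')\}=-F_{-b}(e).$$
With $w':=w-b$ and $v:=e-v'$, the difference of the two expressions in braces is
$$\big(\gamma(w)+\gamma(v)-[w,v]\big)+\big(\gamma(w')+\gamma(v')-[w',v']\big),$$
a sum of two nonnegative terms. Thus (2.1) is solvable exactly when both extrema are attained and equal. Requiring this for all $b,e$ is (C).

If $\gamma$ is split, $w=(x,l)$ and $v=(y,m)$, then $\gamma(w)+\gamma(v)=[w,v]$ means that $m\in d(x)$ and $l\in d(y)$. As $d$ is odd, (2.1) then separates into two instances of (2.2). ∎

From now on, unless stated otherwise, $E$ is a real Banach space, and $X\subseteq E$ and $L\subseteq E^*$ are norm dense subgroups. We use $q$ and $[\cdot,\cdot]$ also on $V:=E\times E^*$, normed by $\|(x,l)\|^2:=\|x\|^2+\|l\|^2$. Note that $|[z,w]|\le\|z\|\|w\|$.

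By [8, 17], a maximal monotone operator $T$ on $E$ is of Gossez type (D) if and only if
$$\inf_{(x,l)\in G(T)}\langle x-x^{**},l-l_0\rangle\le0,\qquad\forall(x^{**},l_0)\in E^{**}\times E^*. \tag{2.3}$$
This terminology is unrelated to Assumption (D). The class contains all subdifferentials of proper lower semicontinuous convex functions [5], and all maximal monotone operators when $E$ is reflexive.

**Definition 2.1.** An operator $A:X\to2^L$ is *of dense type* if it is maximal $L$-monotone and the closure of $G(A)$ in $V$ is the graph of a maximal monotone operator $\overline A$ of type (D).

Equivalently, $G(A)=G(T)\cap K$ for a maximal monotone $T$ of type (D) such that $G(T)\cap K$ is dense in $G(T)$. Examples are the operators with graphs $X\times\{0\}$ and $\{0\}\times L$ and, for $X=L=\mathbb Q^n$, all monotone polynomial maps with rational coefficients.

**Lemma 2.3.** *Let $T$ be maximal monotone of type (D). Let $H:E\to\mathbb R$ be convex, with $\kappa\|x\|^2\le H(x)\le\kappa'\|x\|^2$ for some $\kappa,\kappa'>0$. Then there are bounded sequences $x_k\in E$, $l_k\in\partial H(x_k)$ and $u_k\in T(x_k)$ with $\|l_k+u_k\|\to0$.*

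*Proof:* We use two results of [9, Lemma 3.5 and Corollary 3.7]. The sum of two maximal monotone operators of type (D), one of them everywhere defined, is maximal monotone of type (D). If $S$ is such an operator, $J$ is the duality mapping of $E$ and $\mu>0$, then $S+\mu J$ has dense range.

Hence we can choose $x_k$, $l_k\in\partial H(x_k)$, $u_k\in T(x_k)$ and $j_k\in J(x_k)$ with $e_k:=u_k+l_k+j_k/k\to0$. For a fixed $(y,u)\in G(T)$,
$$\langle x_k-y,e_k-u\rangle\ge H(x_k)-H(y)-\tfrac12\|y\|^2 .$$
So $(x_k)$ is bounded. Then $(l_k)$ and $(j_k)$ are bounded, and the result follows. ∎

## 3 A Surjectivity Result on Countable Groups

In this section, we construct $\gamma$ by prescribing finitely many values at a time.

Fix $\rho\in(0,\frac12)$. A *table* is a finite set of quadruples $(x_i,l_i,t_i,s_i)\in K\times\mathbb R^2$ which contains the zero quadruple, indexed by $i=0$, is invariant under $(x,l,t,s)\mapsto(-x,-l,t,s)$, and satisfies
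$$t_i+s_i=\langle x_i,l_i\rangle,\qquad t_i+s_j>\langle x_i,l_j\rangle\quad(i\ne j), \tag{3.1}$$
$$t_i>\rho\|x_i\|^2,\qquad s_i>\rho\|l_i\|^2\quad(i\neq0). \tag{3.2}$$
The numbers $t_i$ and $s_i$ will become $h(x_i)$ and $h^*(l_i)$. We call $z_i:=(x_i,l_i)$ the *nodes*. By (3.1), $q(z_i-z_j)>0$ for $i\ne j$.

Given a table, define $\Delta(z):=\min_i\|z-z_i\|$ and
$$f(x):=\max\Big\{\rho\|x\|^2,\ \max_i(\langle x,l_i\rangle-s_i)\Big\},\qquad g(l):=\max\Big\{\rho\|l\|^2,\ \max_i(\langle x_i,l\rangle-t_i)\Big\}.$$
The functions $f$ and $g$ are even, nonnegative and Lipschitz on bounded sets. If $(x,l)\in K$ and
$$t+s=\langle x,l\rangle,\qquad t>f(x),\qquad s>g(l), \tag{3.3}$$
then adding $(x,l,t,s)$ and $(-x,-l,t,s)$ gives a table again. Two quadruples satisfying (3.3) can be added together in this way if
$$t+s'>|\langle x,l'\rangle|,\qquad t'+s>|\langle x',l\rangle|. \tag{3.4}$$

**Lemma 3.1.** *For every table there are $\eta>0$ and an even convex function $H$ on $E$, with $\rho\|x\|^2\le H(x)\le\|x\|^2/(4\rho)$, such that*
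$$H(x)\ge f(x)+\eta\Delta(z)^2,\qquad H^*(l)\ge g(l)+\eta\Delta(z)^2,\qquad\forall z=(x,l)\in G(\partial H).$$

*Proof:* Choose $\sigma\in(\rho,\frac12)$ such that (3.2) holds with $\sigma$ in place of $\rho$. Put $\varepsilon_0:=\sigma$ and $\varepsilon_i:=\varepsilon\in(0,\frac12)$ for $i\ne0$. Define
$$P_i(x):=t_i+\langle x-x_i,l_i\rangle+\varepsilon_i\|x-x_i\|^2,\qquad R_i(x):=t_i+\langle x-x_i,l_i\rangle+\frac{\|x-x_i\|^2}{4\varepsilon_i}.$$

We claim that $P_i\le R_j$ for all $i,j$ when $\varepsilon$ is small. This is clear for $i=j$. Let $i\ne j$ and $j\ne0$. By (3.1) and the choice of $\sigma$, there is $\beta>0$ with $t_j-P_i(x_j)\ge\beta$ for all small $\varepsilon$. With $r:=\|x-x_j\|$ and a constant $C$ independent of $\varepsilon$, we get
$$R_j(x)-P_i(x)\ge\beta-C(r+r^2)+\frac{r^2}{4\varepsilon},$$
which is nonnegative for all $r$ if $\varepsilon$ is small. Finally, for $i\neq0$,
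$$R_0(x)-P_i(x)\ge\Big(\frac1{4\sigma}-2\varepsilon\Big)\|x\|^2-\langle x,l_i\rangle+s_i-2\varepsilon\|x_i\|^2 .$$
The infimum of the right-hand side tends to $s_i-\sigma\|l_i\|^2>0$ as $\varepsilon\to0$. This proves the claim.

Let $H:=\max_iP_i$. It is even and convex, and $P_0\le H\le R_0$. Moreover,
$$H^*(l)\ge R_i^*(l)=\langle x_i,l\rangle-t_i+\varepsilon_i\|l-l_i\|^2 .$$
With $\theta:=\min\{\varepsilon,\sigma-\rho\}$, it follows that
$$H(x)\ge f(x)+\theta\min_i\|x-x_i\|^2,\qquad H^*(l)\ge g(l)+\theta\min_i\|l-l_i\|^2 .$$
If $z=(x,l)\in G(\partial H)$, then $\langle x,l\rangle\ge P_i(x)+R_i^*(l)$, which gives $\langle x-x_i,l-l_i\rangle\ge\theta\|z-z_i\|^2$. Hence both $\|x-x_i\|$ and $\|l-l_i\|$ are at least $\theta\|z-z_i\|$. Take $\eta:=\theta^3$. ∎

**Lemma 3.2.** *Let $A$ be of dense type and $(a,c)\in K$. Every table is contained in a table having a node $(x,l)$ with $(a+x,c-l)\in G(A)$.*

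*Proof:* Let $S:=\{(x,l)\in K:(a+x,c-l)\in G(A)\}$. By maximality of $A$, this set is closed in $K$. Take $H$ from Lemma 3.1 and apply Lemma 2.3 to $T(x):=\overline A(a+x)-c$. Since $G(A)$ is dense in $G(\overline A)$, we obtain bounded sequences $\zeta_k\in G(\partial H)$ and $w_k\in S$ with $\|\zeta_k-w_k\|\to0$.

If a subsequence of $(\zeta_k)$ converges to a node, that node belongs to $S$, and we are done. Otherwise, $\Delta(\zeta_k)\ge\delta>0$ for large $k$. By Lemma 3.1, the function $\langle x,l\rangle-f(x)-g(l)$ is at least $2\eta\delta^2$ at $\zeta_k$. It is therefore positive at $w_k$ for large $k$, and $w_k$ can be added by (3.3). ∎

**Lemma 3.3.** *Let $a\in X\setminus\{0\}$ and $c\in L\setminus\{0\}$. Every table is contained in a table having nodes $(x,l)$ and $(x-a,c-l)$.*

*Proof:* For $z=(x,l)$ write $\hat z=(x',l'):=(x-a,c-l)$. Take $H$ from Lemma 3.1 and apply Lemma 2.3 to $T(x):=\partial H(x-a)-c$. This gives bounded sequences $\zeta_k=(y_k,m_k)$ and $\zeta_k'=(y_k',m_k')$ in $G(\partial H)$, with $y_k'=y_k-a$ and $\|\hat\zeta_k-\zeta_k'\|\to0$.

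Suppose that one of these sequences converges to a node along a subsequence. Then both converge along it, and their limits $z,\hat z$ lie in $K\cap G(\partial H)$. If one of the limits is not a node, Lemma 3.1 allows us to add it, with the values of $H$ and $H^*$ as $t$ and $s$.

We may thus assume that $\Delta(\zeta_k)$ and $\Delta(\zeta_k')$ are bounded away from zero. Then $H(y_k)$, $H(y_k')$, $H^*(m_k)$ and $H^*(m_k')$ exceed the corresponding values of $f$ and $g$ by at least some fixed $\beta>0$. In particular, they are at least $\beta$. Since $H$ is even,
$$|\langle y_k,m_k'\rangle|\le H(y_k)+H^*(m_k'),\qquad|\langle y_k',m_k\rangle|\le H(y_k')+H^*(m_k). \tag{3.5}$$
We must make these inequalities strict. Consider
$$\Phi(z):=q(z)+q(\hat z)-|\langle x,l'\rangle|-|\langle x',l\rangle| .$$
It is the minimum of the four functions $q(z)+q(\hat z)\pm\langle x,l'\rangle\pm\langle x',l\rangle$, which are
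$$\langle a,2l-c\rangle,\qquad\langle2x-a,c\rangle,\qquad2\langle x,l\rangle-\langle a,c\rangle,\qquad2\langle x-a,c-l\rangle+\langle a,c\rangle .$$
By (3.5), the smallest of them at $\zeta_k$ is at least $-o(1)$. In each of the other three, at most one of the two absolute values is subtracted. Hence those three are at least $2\beta-o(1)$ at $\zeta_k$.

Each of the four functions is affine in one of the variables $x,l$. At $\zeta_k$ the corresponding slopes have norms $2\|a\|$, $2\|c\|$, $2\|y_k\|$ and $2\|y_k'\|$. These norms are bounded away from zero, because $q(\zeta_k),q(\zeta_k')\ge2\beta$ and the sequences are bounded. So a displacement of length $r$ can increase the smallest function by a fixed positive multiple of $r$, while changing the others by $O(r)$. Consequently, for each small $r>0$ and all large $k$, density of $K$ gives $z=(x,l)\in K$ with $\|z-\zeta_k\|\le2r$ and $\Phi(z)>0$.

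With $s:=q(z)-t$ and $s':=q(\hat z)-t'$, condition (3.4) reads
$$|\langle x,l'\rangle|-q(\hat z)<t-t'<q(z)-|\langle x',l\rangle| .$$
This interval is nonempty, since $\Phi(z)>0$. By (3.5), its distance from $H(y_k)-H(y_k')$ is $O(r)+o(1)$. We can therefore satisfy (3.4) with $t'=H(y_k')$ and $t=H(y_k)+O(r)+o(1)$. If $r$ is small and then $k$ is large, the margin $\beta$ ensures (3.3) for both quadruples. ∎

**Theorem 3.1.** *Let $X\subseteq E$ and $L\subseteq E^*$ be countable dense subgroups, let $\mathcal A$ be a countable family of operators of dense type, and let $0<\rho<\frac12$. Then there is a split function $\gamma$ satisfying (D) such that:*

*(1) $\rho\|z\|^2\le\gamma(z)\le\|z\|^2/(4\rho)$ for all $z\in K$.*

*(2) $d$ is a strictly monotone bijection of $X$ onto $L$.*

*(3) Every $A\in\mathcal A$ satisfies (M).*

*(4) If $X=2X$ and $L=2L$, then (C) holds.*

*Proof:* Add to $\mathcal A$ the operators with graphs $\{0\}\times L$ and $X\times\{0\}$. There are countably many requirements of the form given in Lemma 3.2, with $A\in\mathcal A$, and in Lemma 3.3. Starting from the table which consists of the zero quadruple, meet them one after another, and take the union of the tables.

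The two added operators ensure that every $x\in X$ and every $l\in L$ occurs in a node. By (3.1), each occurs only once. Define $h(x_i):=t_i$ and $h^*(l_i):=s_i$. By (3.1), these even functions are conjugate to each other, and $h(x)+h^*(l)=\langle x,l\rangle$ exactly at the nodes. Thus $\gamma(x,l):=h(x)+h^*(l)$ satisfies (D), and $G(d)$ is the set of nodes. This gives (2) and (3).

The lower bound in (1) follows from (3.2), and the upper bound follows by conjugation.

Property (2.2) holds by construction when $a\ne0$ and $c\ne0$. Under the hypothesis of (4), take $l=c/2$ when $a=0$, and $x=a/2$ when $c=0$. Lemma 2.2 now gives (C). ∎

No ambient Banach space is needed if one only wants the two assumptions.

**Corollary 3.1.** *Let $X$ be any countable abelian group and $L$ a countable group of additive functions separating its points. If $X=2X$ and $L=2L$, then some $\gamma$ satisfies (C) and (D).*

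*Proof:* Regard $X$ as a set of functions on $L$. The real spans of $X$ and $L$ form a separated dual pair. Any finite subset of $K$ lies in a product $E_0\times F_0$ of finite-dimensional spaces, spanned by elements of $X$ and $L$, on which the coupling is nondegenerate. Indeed, if $F_0$ annihilates a nonzero $e\in E_0$, adjoin $l\in L$ with $\langle e,l\rangle\ne0$. This reduces one kernel of the coupling and does not enlarge the other. The same argument applies with the roles exchanged.

The groups $X\cap E_0$ and $L\cap F_0$ are dense in $E_0$ and $F_0=E_0^*$, since they span these spaces and are closed under halving. Repeat the preceding proof for the two added operators alone, using tables subject to (3.1) but not (3.2). At each step, work in a pair $E_0\times F_0$ containing the nodes and the point $(a,c)$. As $t_i,s_i>0$ for $i\ne0$, condition (3.2) holds there for any norm and some small $\rho$. So Lemmas 3.2 and 3.3 apply. ∎

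## 4 Necessary and Sufficient Conditions for the Criterion

In this section, we show that dense type cannot be weakened.

If $\dim E<\infty$, the formula for $\gamma^\#$ defines a convex function on $V$. It is finite on the dense set $K$, hence finite and continuous everywhere. We denote it again by $\gamma$. Since $\gamma(v)\ge[v,w]-\gamma(w)$ for all $w\in K$, we have $\gamma(v)/\|v\|\to\infty$ as $\|v\|\to\infty$.

**Proposition 4.1.** *Let $\gamma$ satisfy (D), and let $A$ be an $L$-monotone operator satisfying (M). Then $A$ is of dense type in each of the following cases:*

*(a) $\dim E<\infty$.*

*(b) $\gamma$ is split and $\gamma\ge\rho\|\cdot\|^2$ for some $\rho>0$.*

*Proof:* By Lemma 2.1, $A$ is maximal $L$-monotone. Let $P$ be the closure of $G(A)$, and let $p_0\in V$ satisfy $q(p-p_0)\ge0$ for all $p\in P$. We first have to show that $p_0\in P$. If $z=p+n$ with $p\in P$ and $\gamma(n)=-q(n)$, then expanding $q(z-p_0-n)\ge0$ gives
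$$\gamma(n)\le\|z-p_0\|\,\|n\|+\|z-p_0\|^2. \tag{4.1}$$

(a). Put $N:=\{v\in V:\gamma(v)=-q(v)\}$. For $n,n'\in N$,
$$q(n-n')=-\gamma(n)-\gamma(n')-[n,n']\le0 .$$
The set $Z:=\{v\in V:\gamma(v)=0\}$ is a nonempty compact convex subset of $N$. It need not be a singleton, since (D) only concerns points of $K$. Let $n_0$ be an extreme point of $Z$, and define
$$\Sigma:=\{n\in N:p_0+n_0-n\in P\}.$$
This set is compact by (4.1).

Let $u\in V$. Choose $u_k\to u$ such that $p_0+n_0+u_k/k\in K$. By (M), this point equals $p_k+n_k$ with $p_k\in G(A)$ and $n_k\in N$. By (4.1), a subsequence of $(n_k)$ converges, and its limit $n$ lies in $\Sigma$. Furthermore,
$$0\le q(p_k-p_0)=\frac{q(u_k)}{k^2}-\frac{[u_k,n_k-n_0]}{k}+q(n_k-n_0).$$
The last term is nonpositive, so $[u,n-n_0]\le0$. As $u$ is arbitrary, the separation theorem shows that $n_0=\sum_i\theta_i\nu_i$, a convex combination of points $\nu_i\in\Sigma$ with $\theta_i>0$.

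Since $P$ is monotone and $\Sigma\subseteq N$, we have $q(\nu_i-\nu_j)=0$. Therefore
$$0=q(n_0)=\sum_i\theta_iq(\nu_i)-\sum_{i<j}\theta_i\theta_jq(\nu_i-\nu_j)=-\sum_i\theta_i\gamma(\nu_i).$$
So all $\nu_i$ lie in $Z$, and they equal $n_0$ by extremality. Hence $n_0\in\Sigma$, that is, $p_0\in P$. Type (D) is automatic in this case.

(b). Now (4.1) gives $\|n\|\le C\|z-p_0\|$ for a constant $C$. Letting $z\to p_0$ in $K$ and using (M), we obtain $p_0\in P$.

It remains to prove (2.3). Fix $(x^{**},l_0)$ and $\varepsilon>0$. The function $m\mapsto\langle x^{**},m\rangle-h^*(m)$ is bounded above on $L$. Choose $\bar m\in L$ which maximizes it up to $\varepsilon$. For $(x,m)\in G(d)$ we have $\langle x,\bar m-m\rangle\le h^*(\bar m)-h^*(m)$, and so
$$\langle x-x^{**},\bar m-m\rangle\le\varepsilon .$$
Take $c_k\in L$ with $c_k\to l_0+\bar m$. By (M), there are $(x_k,m_k)\in G(d)$ with $(x_k,c_k-m_k)\in G(A)$, and they are bounded by (4.1). Thus
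$$\limsup_k\,\langle x_k-x^{**},c_k-m_k-l_0\rangle\le\varepsilon,$$
which proves (2.3). ∎

**Theorem 4.1.** *Let $X\subseteq E$ and $L\subseteq E^*$ be countable dense subgroups, and let $A$ be $L$-monotone. The following assertions are equivalent:*

*(1) $A$ is of dense type.*

*(2) (M) holds for some split $\gamma$ which satisfies (D) and dominates a positive multiple of $\|\cdot\|^2$.*

*If $\dim E<\infty$, they are also equivalent to:*

*(3) (M) holds for some $\gamma$ which satisfies (D).*

*If $X=2X$ and $L=2L$, one may in addition require (C) in (2) and (3).*

*Proof:* Combine Theorem 3.1 and Proposition 4.1. ∎

**Example 4.1.** Let $X=L=\mathbb Q$, with $A(x):=0$ for $x<\sqrt2$ and $A(x):=1$ for $x>\sqrt2$. This operator is maximal $L$-monotone, because it is constant near every rational point. The closure of its graph misses $(\sqrt2,\frac12)$. Hence (M) fails for every $\gamma$ satisfying (D).

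**Remark 4.1.** We comment on the other hypotheses of Theorem 3.1.

(a) *On $\mathbb Q$, no $\gamma$ serves all operators of dense type.* Extend $G(d)$ to a maximal monotone subset of $\mathbb R^2$. This set is uncountable, so it contains a point $(\xi,\lambda)\notin\mathbb Q^2$. Take an increasing homeomorphism $\alpha$ of $\mathbb R$ with $\alpha(\xi)=-\lambda$, whose graph consists of this point and of segments with rational endpoints. The rational points of the graph define an operator $A$ of dense type. If $(x,l)\in G(d)$ and $(x,-l)\in G(A)$, then $(x-\xi)(l-\lambda)<0$, which is impossible. So (M) fails.

(b) *Countability of the groups cannot be omitted.* For $X=E$ and $L=E^*$, the theorem would give a continuous convex function $h$ with $h(x)/\|x\|\to\infty$ and $\partial h$ onto $E^*$. The sublevel sets of such a function are weakly compact [14], so $E$ would be reflexive.

(c) *On $X=L=\mathbb Z^n$, $n\geq1$, Assumptions (C) and (D) are incompatible.* The sublevel sets of $\gamma$ are finite, so some $b$ minimizes $\gamma$ on $K\setminus\{0\}$. Applying (2.1) with $e=0$ gives
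$$\gamma(w)+\gamma(w')+2\gamma(v)=[b,v]\le\gamma(b)+\gamma(v).$$
One of $w,w'$ is nonzero, so $v=0$ by minimality. But then $w=w'=0$, a contradiction.

(d) *If $\gamma$ is split and $d$ is bijective, then (C) forces $X=2X$ and $L=2L$.* This follows from (2.2) with $c=0$ and with $a=0$.

## 5 Some Results on Rational Spaces

In this section, $X=L=\mathbb Q^n$, with the Euclidean coupling. First we show that $\gamma$ can be analytic.

**Theorem 5.1.** *Let $\mathcal A$ be a countable family of operators of dense type on $\mathbb Q^n$, and let $0<\varepsilon<1$. There is an even function $H:\mathbb R^n\to\mathbb R$, extending to an entire function on $\mathbb C^n$, with $H(0)=0$ and $\|\nabla^2H-I\|\le\varepsilon$ on $\mathbb R^n$, such that:*

*(1) $\gamma(x,l):=H(x)+H^*(l)$ satisfies (C) and (D), and $d=\nabla H$ is a bijection of $\mathbb Q^n$.*

*(2) Every $A\in\mathcal A$ satisfies (M).*

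*In particular, $H$ can be chosen so that $A+\nabla H$ is a bijection of $\mathbb Q^n$ for every monotone polynomial map $A$ with rational coefficients.*

*Proof:* Enumerate the requirements as in the proof of Theorem 3.1. We construct even functions $H_k$ and increasing finite symmetric sets $F_k\subset\mathbb Q^n$ with $\nabla H_k(F_k)\subset\mathbb Q^n$. The pairs $(x,\nabla H_k(x))$, $x\in F_k$, play the role of the nodes. Start with $H_0:=\frac12\|\cdot\|^2$ and $F_0:=\{0\}$.

The correction $g_k:=H_k-H_{k-1}$ will be an even real polynomial times $e^{-x\cdot x}$, and will vanish on $F_{k-1}$ together with its gradient. We require
$$\|\nabla^2g_k\|\le2^{-k}\varepsilon\ \text{ on }\mathbb R^n,\qquad|g_k|\le2^{-k}\ \text{ on the complex ball of radius }k. \tag{5.1}$$

Let $\xi_1,\dots,\xi_r\notin F_{k-1}$, where $r\le2$, and $\xi_1\ne\pm\xi_2$ if $r=2$. Hermite interpolation, followed by taking even parts, gives an $rn$-dimensional space of corrections on which $g\mapsto(\nabla g(\xi_i))_{i}$ is an isomorphism. Its inverse stays bounded when the points $\xi_i$ move slightly. Hence, if the points $(x_i,l_i)$ are close enough to $(\xi_i,\nabla H_{k-1}(\xi_i))$, some correction satisfying (5.1) gives $\nabla H_k(x_i)=l_i$.

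Consider a requirement from Lemma 3.2. By Lemma 2.3 and compactness, there is $\xi$ with $(a+\xi,c-\nabla H_{k-1}(\xi))\in G(\overline A)$. If $\xi\in F_{k-1}$, this point is rational and the requirement is already met. Otherwise, approximate it by a point $(a+x,c-l)\in G(A)$, make the correction, and add $\pm x$ to $F_{k-1}$.

Consider a requirement from Lemma 3.3. By strong convexity, there is $\xi$ with
$$\nabla H_{k-1}(\xi)+\nabla H_{k-1}(\xi-a)=c.$$
Since $a,c\ne0$, we have $\xi\ne\pm(\xi-a)$. If one of the two points is in $F_{k-1}$, then both points and both gradients are rational, and we only enlarge $F_{k-1}$. Otherwise, choose a rational pair $(x,l)$ close to $(\xi,\nabla H_{k-1}(\xi))$, make the correction for $(x,l)$ and $(x-a,c-l)$, and add $\pm x$ and $\pm(x-a)$.

By (5.1), the limit $H$ is entire and satisfies the Hessian bound, and $\nabla H=\nabla H_k$ on $F_k$. Assumption (D) follows from continuity and density. The remaining assertions in (1) and (2) follow as in Theorem 3.1. For the last assertion, the polynomial maps in question form a countable family of dense type, and $A+\nabla H$ is injective by strict monotonicity. ∎

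The next result shows that such examples cannot in general be semialgebraic, and that they cannot be obtained from Lemma 2.1.

**Theorem 5.2.** *Define $A:\mathbb Q\to\mathbb Q$ by $A(x):=2x$ for $x<\sqrt2$ and $A(x):=x^3$ for $x>\sqrt2$. Then (M) holds for some $\gamma$ satisfying (C) and (D). However, for every $\gamma$ satisfying (D), the following assertions are true:*

*(1) If (M) holds, then no nonzero polynomial vanishes on $G(d)$. In particular, $\gamma$ is then not the restriction of a semialgebraic function.*

*(2) Both (Q1) and (Q2) fail.*

*Proof:* The two formulas agree at $\sqrt2$ and define an increasing homeomorphism $\overline A$ of $\mathbb R$. So $A$ is of dense type, and Theorem 3.1 applies.

(1). Suppose that a nonzero polynomial $R$ vanishes on $G(d)$. Expanding its coefficients in a basis over $\mathbb Q$, we may assume that $R\in\mathbb Q[x,l]$. For every irreducible factor $S$ of $R$, put
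$$\widetilde S(a,c,y):=S(y-a,c-y^3).$$
This polynomial is irreducible, because $(a,c,y)\mapsto(y-a,c-y^3,y)$ is a polynomial automorphism. In the independent variables $x,l,y$,
$$\partial_y^2\widetilde S=S_{xx}-6yS_l-6y^2S_{xl}+9y^4S_{ll}.$$
Thus $\widetilde S$ has degree at least two in $y$, unless $S$ is a constant multiple of $x-x_0$ for some $x_0$. Choose an integer $b\ge2$ larger than all these finitely many $x_0$.

Hilbert's irreducibility theorem [7, Chapter 9], applied first to $a$ and then to $c$, gives $a\in\mathbb Q$ and arbitrarily large $c\in\mathbb Q$ for which all the other polynomials $\widetilde S(a,c,\cdot)$ keep their degrees and are irreducible over $\mathbb Q$. They have no rational roots. Increase $b$ so that $a+b\ge2$.

By (M), there is $(x,l)\in G(d)$ with $l=c-A(a+x)$. If $x\le b$, then $l\ge c-A(a+b)$. For large $c$, this contradicts
$$(b+1-x)\,l=[(b+1,0),(x,l)]-\gamma(x,l)\le\gamma(b+1,0).$$
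So $x>b$, and $y:=a+x$ is a rational root of one of the polynomials just described. This is a contradiction.

If $\gamma$ were the restriction of a semialgebraic function $\Gamma$, then $\{\Gamma=q\}$ would be a semialgebraic subset of $\mathbb R^2$. Its interior is empty, since $d$ is monotone. It would therefore lie in an algebraic curve, which we have excluded.

(2). Let $g$ be either $\gamma$ or $(x,l)\mapsto\varphi_d(-x,l)$. The defining suprema extend $g$ and every $\varphi_{A'}$ to finite convex functions on $\mathbb R^2$. We take subgradients with respect to $[\cdot,\cdot]$.

Suppose that the corresponding condition, (Q1) or (Q2), holds. Then the range of $\partial g$ has nonempty interior. For $g=\gamma$ this follows from superlinear growth. In the case of (Q2), Lemma 2.1 gives (M), so $G(d)$ is not contained in a line, by (1). The conjugate of $\varphi_d$ is finite on $G(d)$. Its domain therefore has interior points, and these are subgradients of $\varphi_d$.

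Let $p_0:=(\sqrt2,2\sqrt2)$. The function $\overline A$ is convex, with one-sided slopes $2$ and $6$ at $\sqrt2$. Hence $[v,p-p_0]\le0$ for all $p\in G(\overline A)$ and all $v$ in the open set
$$\Omega:=\{(-\tau,\tau\mu):\tau>0,\ 2<\mu<6\}.$$
For $z=p_0+v$ with $v\in\Omega$, it follows that
$$q(p-z)=q(p-p_0)-[v,p-p_0]+q(v)\ge q(p_0-z).$$
So $\varphi_A(z)=[z,p_0]-q(p_0)$ on $p_0+\Omega$. Likewise, if $G(A')=G(A)+k$ with $k\in K$, then $\varphi_{A'}$ is affine with slope $p_0+k$ on $p_0+k+\Omega$.

By density, choose $z\in\mathbb R^2$ and $u\in\partial g(z)$ with $p_0+u\in K$. Then choose $k\in K$ with $z\in p_0+k+\Omega$. The function $\varphi_{A'}+g$ has an affine minorant which touches it at $z$ and has slope $p_0+k+u\in K$.

By additivity, this minorant is a sum of affine minorants of $\varphi_{A'}$ and $g$ with slopes in $K$. By continuity they are minorants on $\mathbb R^2$, and both must touch at $z$. The first one therefore has slope $p_0+k$. Since $p_0+k\notin K$, this is a contradiction. ∎
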